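# Sharing, Sparsity, and the Limits of Convex Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning features by matrix factorization becomes a convex problem once the number of features is left free. The known solvable cases, however, return principal components or memorize the data, and it has been unclear whether another regularizer could give a tractable form of sparse coding. We answer this question for all dictionary constraints and code penalties given by symmetric norms. Assuming a nonuniform form of the gap exponential time hypothesis, a model has an efficiently computable convex surrogate of subpolynomial distortion if and only if an explicit index is subpolynomial. The index is large when a penalty rewards both sharing a feature among observations and using it sparsely. A second index determines which models are close to exactly solvable ones. The classification of surrogates extends to semi-supervised learning.

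## Introduction

A learned representation is easiest to trust when its training criterion can be optimized globally. Principal components analysis (PCA) has this property. Sparse coding often produces more useful features, but it is normally trained by local search. A long line of work has therefore sought convex formulations of sparse coding.

Convexity itself can be obtained by removing the bound on the number of features. The dictionary constraint and the code penalty then combine into one induced norm on the reconstruction (Bach, Mairal, and Ponce 2008). Zhang et al. (2011) gave this norm in closed form in three cases and extended the approach to semi-supervised learning. They also stressed two obstacles: the $\ell_1$ penalty degenerates to vector quantization, and no efficient algorithm was known for the mixed penalties designed to prevent this. Their work leaves open which models are tractable, and whether any tractable model performs sparse coding.

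Earlier answers mostly concern particular norms. Many matrix $p\to q$ norms are hard to compute or approximate (Steinberg 2005; Hendrickx and Olshevsky 2010; Bhaskara and Vijayaraghavan 2011; Bhattiprolu et al. 2023). The cases relevant to sparse coding are among the least understood. In dimension $d$, the $2\to4$ norm is hard to approximate within roughly $2^{\sqrt{\log d}}$ under the exponential time hypothesis (Barak et al. 2012); see (Hopkins and Tiegel 2026) for recent algorithms. Sparse PCA is hard to approximate within any constant under the small set expansion hypothesis (Chan, Papailiopoulos, and Rubinstein 2016).

The closest general result is that of Bhattiprolu, Lee, and Naor (2021). They show that the type-2 constant nearly characterizes the approximability of quadratic maximization over a symmetric ball. That invariant cannot govern factorization models, since $\ell_1$ has the worst possible type-2 constant and yet gives a closed form.

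In this paper we classify all models built from symmetric norms, up to factors $d^{o(1)}$. Our first and main contribution is a necessary and sufficient condition for a tractable convex surrogate to exist. With a Euclidean dictionary constraint, a tractable penalty may reward sharing, as $\ell_2$ does, or sparsity, as $\ell_1$ does. It cannot reward both at the same scale. Our second contribution is to show that every exactly solvable model is close to one of the closed forms of Zhang et al. or to a robust version of subspace learning. The main tool is a reduction from satisfiability based on the stability of Gaussian hypercontractivity. It controls a range of moments at once, which lets it adapt to an arbitrary symmetric norm.

## Preliminaries: Symmetric Norms

A norm $V$ on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We write $V^*$ for its conjugate, $\mathbf 1_k$ for a vector with $k$ ones and all other entries zero, and $x_{(1)}\ge x_{(2)}\ge\cdots$ for the sorted magnitudes of $\mathbf x$. The norms in a model are scaled so that $V(\mathbf 1_1)=1$. Define

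$$v(k)=V(\mathbf 1_k),\qquad s_V(k)=k/v(k),\qquad e_V(k)=v(k)/\sqrt k. \tag{1}$$

Averaging over permutations gives $V^*(\mathbf 1_k)=s_V(k)$. Hence $v$ and $s_V$ are nondecreasing, $s_V(k)/k$ is nonincreasing, and

$$\|\mathbf x\|_1/s_V(m)\le V(\mathbf x)\le\|\mathbf x\|_1. \tag{2}$$

All dimensions are at most $d$, and $\lambda=1+\log_2d$. Two norms $F,\tilde F$ are *within a factor* $\Gamma$ if $F\le\tilde F\le\Gamma F$ after rescaling one of them. The following standard fact shows that $v$ nearly determines $V$.

**Lemma 1** *Every symmetric norm satisfies*

$$\max_k x_{(k)}V(\mathbf 1_k)\le V(\mathbf x)\le\lambda\max_kx_{(k)}V(\mathbf 1_k).$$

*In particular, if symmetric norms satisfy $V(\mathbf 1_k)\le cW(\mathbf 1_k)$ for all $k$, then $V\le c\lambda W$.*

*Proof:* The lower bound is monotonicity. For the upper bound, split the sorted coordinates into blocks $[2^j,2^{j+1})$ and apply the triangle inequality. ■

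Thus the easily computed norm $V^\flat(\mathbf x)=\max_k(x_{(1)}+\dots+x_{(k)})/s_V(k)$ satisfies $V^\flat\le V\le\lambda V^\flat$.

Since the norms are arbitrary, we call an algorithm *efficient* if it runs in polynomial time given $\mathrm{poly}(d)$ bits of advice about them. Our algorithms need only the numbers (1). Our lower bounds use the following form of the gap exponential time hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017).

**Gap-ETH** *There are constants $c,\kappa,b>0$ such that the following holds for all large $N$. Consider 3-CNF formulas in $N$ variables, each variable occurring at most $b$ times. No circuit of size $2^{cN}$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\kappa N$ clauses.*

We call these YES and NO formulas, and take the variables within a clause to be distinct. Hardness at all large $N$ is needed only because a family of norms may be hard on a sparse set of dimensions.

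## Unsupervised Representation Learning

Let $X$ be an $n\times m$ data matrix with one observation per column. A *model* consists of symmetric norms $U$ on $\mathbb R^n$ and $V$ on $\mathbb R^m$. With $\mathcal B=\{\mathbf b:U(\mathbf b)\le1\}$ and a convex loss $L$, training is the problem

$$\min_{B\in\mathcal B^\infty}\min_\Phi\ L(B\Phi;X)+\alpha\sum_iV(\Phi_{i:})\;=\;\min_{\hat X}\ L(\hat X;X)+\alpha\,\Omega(\hat X). \tag{3}$$

Here $\mathcal B^\infty$ allows any number of columns from $\mathcal B$. The *induced norm* $\Omega=\Omega_{U,V}$ has unit ball $\mathrm{conv}\{\mathbf b\boldsymbol\phi':U(\mathbf b)\le1,V(\boldsymbol\phi)\le1\}$, and its conjugate is

$$\Omega^*(\Lambda)=\max\{\mathbf b'\Lambda\boldsymbol\phi:U(\mathbf b)\le1,\ V(\boldsymbol\phi)\le1\} \tag{4}$$

(Bach, Mairal, and Ponce 2008; Zhang et al. 2011).

We consider families with one model for each $d$. A *surrogate* is an efficiently computable norm within a factor $d^{o(1)}$ of $\Omega$. Two families are *close* if their dictionary norms, and their code norms, are within factors $d^{o(1)}$. We begin with two consequences of the general result.

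**Sparse Coding** A natural way to avoid vector quantization is to mix $\ell_1$ and $\ell_2$. The penalty of Bach, Mairal, and Ponce is within a constant factor of $\|\boldsymbol\phi\|_1+\sqrt t\,\|\boldsymbol\phi\|_2$ for some $t$. So is the $t$-support norm (Argyriou, Foygel, and Srebro 2012). If $t$ or $m/t$ is at most $d^{o(1)}$, the mixture is close to $\ell_1$ or $\ell_2$. The intermediate range is intractable.

**Proposition 1 (Mixed penalties)** *Assume Gap-ETH and fix $\epsilon>0$. Let $U=\|\cdot\|_2$ with $n\ge d^\epsilon$, and let $V$ be proportional to $\|\cdot\|_1+\sqrt t\,\|\cdot\|_2$ with $d^\epsilon\le t\le md^{-\epsilon}$. Then $\Omega$ has no surrogate.*

*Proof:* Here $v(k)\asymp\sqrt k+k/\sqrt t$. At $k=\lceil t\rceil$ we have $s_V(k)\asymp\sqrt t$ and $e_V(m)/e_V(k)\asymp\sqrt{m/t}$. Also $s_U(n)=\sqrt n$. Apply Theorem 1(A) below. ■

**Block Norm Penalties** Zhang et al. studied $U=\|\cdot\|_q$ with the penalty $\|\Phi\|_{p,1}=\sum_i\|\Phi_{i:}\|_p$. They obtained closed forms for $p=1$, for $q=1$, and for $p=q=2$. This list cannot be extended, even if the norms are distorted by subpolynomial factors.

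**Proposition 2 (Block norms)** *Assume Gap-ETH, let $n,m\ge d^{\epsilon}$, and fix $1<p,q\le\infty$. If $\min(p,q)<2$, there is no surrogate. If $p,q\ge2$ and $(p,q)\ne(2,2)$, there is a surrogate, but no close family has an efficiently computable induced norm.*

*Proof:* Substitute $V(\mathbf 1_k)=k^{1/p}$ and $U(\mathbf 1_k)=k^{1/q}$ in Theorem 1. ■

The existence of a surrogate for $p,q\ge2$ is classical (Nesterov 1998).

**General Formulation** The quantities in (1) have direct meanings. Using one feature for $k$ observations costs $v(k)$, whereas a private copy for each observation costs $k$. So $s_V(k)$ is the reward for *sharing*. A code row of unit Euclidean length spread evenly over $k$ observations costs $e_V(k)$. So for $k\le l$, the ratio $e_V(l)/e_V(k)$ is the reward for *sparsity*, and its reciprocal is the reward for *density*.

Define the largest sharing reward, the largest joint reward for sharing and sparsity, and the largest density reward:

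$$S(V)=s_V(m),\qquad J(V)=\max_{k\le l}\min\Big\{s_V(k),\frac{e_V(l)}{e_V(k)}\Big\},\qquad D(V)=\max_{k\le l}\frac{e_V(k)}{e_V(l)}.$$

With the same definitions for $U$, the two indices of a model are

$$\Delta=\min\{S(U),\,S(V),\,\max(J(U),J(V))\}, \tag{5}$$

$$\bar\Delta=\min\{S(U),\,S(V),\,\max(J(U),J(V),D(U),D(V))\}. \tag{6}$$

**Theorem 1** *Assume Gap-ETH, and consider any family of models.*

*(A) The following are equivalent.*

1. *$\Delta=d^{o(1)}$.*
2. *$\Omega$ has a surrogate.*
3. *$\Omega^*$ can be approximated efficiently within a factor $d^{o(1)}$.*

*(B) The following are equivalent.*

1. *$\bar\Delta=d^{o(1)}$.*
2. *Some close family has an efficiently computable induced norm.*
3. *For some close family, the conjugate of the induced norm can be approximated efficiently within every fixed factor greater than one.*

*Proof:* In both parts, statement 1 implies statement 2 by Proposition 3 below. Statement 2 implies statement 3 because the ellipsoid method computes the conjugate of an efficiently computable norm (Grötschel, Lovász, and Schrijver 1988). The required bounds on the unit ball hold because $\Omega$ lies between the entrywise $\ell_\infty$ and $\ell_1$ norms.

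If $\Delta\ge d^\epsilon$ for infinitely many $d$, Proposition 4 contradicts statement 3 of (A). For (B), changing the norms within a factor $\Gamma$ changes each of $S,J,D$ by at most a factor $\Gamma$. So if $\bar\Delta\ne d^{o(1)}$, every close family has $\bar\Delta\ge d^\epsilon$ infinitely often for some $\epsilon>0$. Proposition 4 or Proposition 5 applies at each large such $d$, contradicting statement 3. ■

For penalties that never reward density, such as those used in sparse coding, $D(V)=1$. With a Euclidean dictionary the two indices then coincide. Thus allowing a convex relaxation gains nothing, at this resolution, over the exactly solvable models.

The obstruction also applies to nonconvex training methods.

**Corollary 1** *Assume Gap-ETH. Let $\Delta\ne d^{o(1)}$, $1\le\Gamma=d^{o(1)}$, and $L(\hat X;X)=\frac12\|\hat X-X\|_F^2$. No efficient algorithm always returns a feasible pair $(B,\Phi)$ whose objective in (3) at weight $\alpha$ is at most the optimum at weight $\Gamma\alpha$.*

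*Proof:* If $\Omega^*(X)>\Gamma\alpha$, the latter optimum is below $\frac12\|X\|_F^2$. The output must then satisfy $\mathrm{tr}(X'B\Phi)>\alpha\sum_iV^\flat(\Phi_{i:})$. This checkable inequality is impossible if $\Omega^*(X)\le\alpha/\lambda$. Searching over $\alpha$ would approximate $\Omega^*$ within $2\Gamma\lambda$, contrary to Theorem 1(A). ■

## Tractable Models

The positive results need no complexity assumption.

**Proposition 3**

*(a) Every $\Omega$ is within a factor $8(\lambda\Delta)^4$ of a norm computed by an explicit semidefinite program of polynomial size.*

*(b) After changing $U$ and $V$ within factors $2\lambda^2\bar\Delta^3$, the induced norm becomes one of*

$$\sum_jU^\flat(X_{:j}),\qquad\qquad\sum_iV^\flat(X_{i:}), \tag{7}$$

$$\min_{X=E+F+G+Z}\ \|E\|_{1,1}+a\sum_j\|F_{:j}\|_2+a'\sum_i\|G_{i:}\|_2+aa'\|Z\|_{tr}, \tag{8}$$

*for some $a,a'>0$.*

The first norm in (7) is vector quantization, and the second uses the coordinate basis as its dictionary. The norm (8) is subspace learning with sparse corruptions and outliers, as in (Candès et al. 2011; Xu, Caramanis, and Sanghavi 2010).

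*Proof:* Let $h=\Delta$ in (a) and $h=\bar\Delta$ in (b). If $S(V)=h$, replace $(U,V)$ by $(U^\flat,\ell_1)$. By (2), this gives the first norm in (7) within the stated factors. The case $S(U)=h$ is symmetric.

Otherwise $J(V)\le h<S(V)$, and likewise for $U$. Let $k_0\ge2$ be the least $k$ with $s_V(k)>h$. Then $e_V(l)\le h\,e_V(k)$ whenever $l\ge k\ge k_0$. Put $\bar e(k)=\max_{l\ge\max(k,k_0)}e_V(l)$, and define

$$\tilde V(\mathbf x)^2=\max_k\ \bar e(k)^2\sum_{j\le k}x_{(j)}^2,\qquad\hat V(\mathbf x)=\min_{\mathbf y}\ \|\mathbf x-\mathbf y\|_1+\tilde V(\mathbf y).$$

For $k\ge k_0$, monotonicity of $v$ and $\bar e$ gives $v(k)\le\tilde V(\mathbf 1_k)\le hv(k)$. For $k<k_0$ we have $k\le hv(k)$, and

$$\tilde V(\mathbf 1_k)\ge\sqrt k\,\frac{v(k_0)}{\sqrt{k_0}}\ge\sqrt k\,\frac{k_0-1}{h\sqrt{k_0}}\ge\frac{v(k)}{2h}.$$

Lemma 1 and (2) now give $\hat V\le h\lambda V$ and $V\le2h\lambda\hat V$. Define $\tilde U$ and $\hat U$ in the same way.

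The unit ball of $\hat V$ is the convex hull of those of $\ell_1$ and $\tilde V$. Hence

$$\Omega_{\hat U,\hat V}(X)=\min_{X=E+F+G+Z}\|E\|_{1,1}+\sum_j\tilde U(F_{:j})+\sum_i\tilde V(G_{i:})+\Omega_{\tilde U,\tilde V}(Z). \tag{9}$$

In (b) we also have $D(V)\le h$, so $e_V(m)\|\cdot\|_2\le\tilde V\le h\,e_V(m)\|\cdot\|_2$, and similarly for $\tilde U$. Replacing both by multiples of $\ell_2$ turns (9) into (8).

In (a), replace the last term of (9) by

$$M(Z)=\min\Big\{t:\begin{bmatrix}P&Z\\Z'&Q\end{bmatrix}\succeq0,\ \ \tilde U(\sqrt{\operatorname{diag}P})^2\le t,\ \ \tilde V(\sqrt{\operatorname{diag}Q})^2\le t\Big\}.$$

This is a relaxation in the manner of (Nesterov 1998), and an instance of the local max norms of (Foygel, Srebro, and Salakhutdinov 2012). The last two constraints bound sums of largest diagonal entries, so they have linear descriptions of polynomial size.

Rank one matrices show that $M\le\Omega_{\tilde U,\tilde V}$. Conversely, suppose $M(Z)\le1$. Then $Z_{ij}=\sqrt{P_{ii}Q_{jj}}\,C_{ij}$, where $C$ is a matrix of inner products of unit vectors. Grothendieck's inequality states that $C/2$ is a convex combination of rank one sign matrices (Pisier 2012). Hence $\Omega_{\tilde U,\tilde V}(Z)\le2$. The total factor is at most $2(2h^2\lambda^2)^2$. ■

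## Intractable Models

Write $\|A\|_{2\to V^*}=\max_{\|\mathbf w\|_2\le1}V^*(A\mathbf w)$, padding $A$ with zero rows if necessary. We first reduce to a Euclidean dictionary, as Bhattiprolu et al. (2023) do for $\ell_p$ norms.

**Lemma 2** *For each $\delta>0$ there is $c_\delta>0$ with the following property. If $r\le c_\delta S(U)$, some $G\in\mathbb R^{n\times r}$ satisfies, for every $A\in\mathbb R^{m\times r}$,*

$$\|A\|_{2\to V^*}\le\Omega^*(GA')\le(1+\delta)\|A\|_{2\to V^*}.$$

*Proof:* On $\mathcal B$ we have $\|\mathbf b\|_2^2\le\|\mathbf b\|_1\|\mathbf b\|_\infty\le S(U)$, so $U^*$ is $\sqrt{S(U)}$-Lipschitz. By Jensen's inequality its Gaussian mean is at least $\sqrt{2/\pi}\,S(U)$. The Dvoretzky–Milman theorem embeds $\ell_2^r$ in a normed space with distortion $1+\delta$ whenever $r$ is at most a small multiple, depending on $\delta$, of the squared ratio of Gaussian mean to Lipschitz constant (Vershynin 2018). Thus some $G$ satisfies $\|\mathbf w\|_2\le U^*(G\mathbf w)\le(1+\delta)\|\mathbf w\|_2$. Substitute $\mathbf w=A'\boldsymbol\phi$ and maximize over $V(\boldsymbol\phi)\le1$. ■

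**Encoding a Formula** We represent an assignment by a polynomial whose degree is a small fraction of $N$. Such polynomials form a space of dimension far below $2^N$. Compression of this kind goes back to (Aaronson et al. 2009; Harrow and Montanaro 2013; Manurangsi 2017). Our soundness argument is different, and uses Gaussian analysis.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Function norms are taken with respect to $\gamma$. Let $\mathcal L=\sum_i(\partial_i^2-x_i\partial_i)$ and $P_t=e^{t\mathcal L}$. Let $\mathcal H_\ell$ be the span of the Hermite polynomials of total degree $\ell$, on which $P_t$ acts as multiplication by $e^{-\ell t}$. We use three published facts.

**(F1)** If $q=1+e^{2t}$, then $\|P_tf\|_q\le\|f\|_2$ (Nelson 1973). In particular, $\|f\|_q\le(q-1)^{\ell/2}\|f\|_2$ for $f\in\mathcal H_\ell$.

**(F2)** Let $\mu$ be a probability measure with smooth, positive, bounded density $\rho$ relative to $\gamma$. Define its logarithmic Sobolev deficit by

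$$\mathrm{def}(\mu)=\mathbb E_\mu\|\nabla\log\rho\|_2^2-2\,\mathbb E_\mu\log\rho\ \ge0.$$

Then some probability measure $\nu$ satisfies $W_2(\mu,\nu*\gamma)^3\le15\sqrt N\,\mathrm{def}(\mu)$, where $W_2$ is the Wasserstein distance (Eldan, Lehec, and Shenfeld 2020).

**(F3)** Let $h_\ell$ be the univariate Hermite polynomial with $\|h_\ell\|_2=1$. Uniformly for $\sigma$ in a compact subset of $(0,\frac12)$, at $t=\sqrt{\ell/(\sigma(1-\sigma))}$,

$$\log h_\ell(t)=\tfrac12\sigma t^2+\tfrac\ell2\log(1/\sigma-1)+O(\log\ell).$$

This is the Plancherel–Rotach formula (Szegő 1975, Theorem 8.22.9). Such a $t$ exceeds every zero of $h_\ell$, so $h_\ell$ increases beyond $t$.

For $\tau>0$ and a standard Gaussian $g$, put

$$u(x)=\frac{1-\sqrt2\,e^{-(x-\tau)^2/2}}{1-e^{-\tau^2/4}},\qquad\text{so that}\qquad\mathbb E\,u(y+g)=\frac{1-e^{-(y-\tau)^2/4}}{1-e^{-\tau^2/4}}.$$

The smoothed function is nonnegative, vanishes at $y=\tau$, and is at least one for $y\le0$. Write assignments as $\mathbf a\in\{\pm1\}^N$, with clause $C$ satisfied when $\varepsilon_{Ci}a_i=1$ for some $i\in C$. Define

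$$H(\mathbf x)=-\sum_C\prod_{i\in C}u(\varepsilon_{Ci}x_i),\qquad\bar H(\mathbf y)=\mathbb E_{\mathbf g\sim\gamma}H(\mathbf y+\mathbf g).$$

Each clause violated by $\mathrm{sign}(\mathbf y)$ contributes at most $-1$ to $\bar H(\mathbf y)$, and no clause contributes a positive amount. Therefore

$$\bar H(\tau\mathbf a)=0\ \text{ if $\mathbf a$ is satisfying},\qquad\sup_{\mathbf y}\bar H(\mathbf y)\le-\kappa N\ \text{ for a NO formula}. \tag{10}$$

The functions $u$, $u'$, $u''$ and $xu'(x)$ are bounded, and each variable occurs boundedly often. So, uniformly for $\tau$ in a compact subset of $(0,\infty)$,

$$|H|+\|\nabla H\|_2^2+|\mathcal LH|=O(N). \tag{11}$$

The key fact is that for a NO formula, multiplication by $e^{\beta H}$ improves (F1) exponentially.

**Lemma 3** *Let $q$ and $\tau$ range over compact subsets of $(2,\infty)$ and $(0,\infty)$. There is $\beta_0>0$ such that, for all $0<\beta\le\beta_0$, all NO formulas, all $\ell$ and all $f\in\mathcal H_\ell$,*

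$$\|e^{\beta H}f\|_q\le e^{-\kappa\beta N/2}(q-1)^{\ell/2}\|f\|_2. \tag{12}$$

*Proof:* Write $q=1+e^{2T}$. Since $|f|\le(q-1)^{\ell/2}P_T|f|$, it suffices to show that

$$\|e^{\beta H}P_Tf\|_q\le e^{-\kappa\beta N/2}\|f\|_2$$

for every $f\ge0$. By approximation we may assume that $f$ is bounded above and bounded away from zero.

We follow the differentiation argument of (Gross 1975), switching on the weight near the end. Let $\eta=\sqrt\beta<T$. For $t\in[T-\eta,T]$ define

$$q_t=1+e^{2t},\qquad\Psi_t=\eta(t-T+\eta)H,\qquad F_t=e^{\Psi_t}P_tf.$$

Let $\mu_t$ be the probability measure proportional to $F_t^{q_t}\gamma$. Direct differentiation gives

$$\partial_tF_t=\mathcal LF_t-2\nabla\Psi_t\cdot\nabla F_t+\big(\eta H+\|\nabla\Psi_t\|_2^2-\mathcal L\Psi_t\big)F_t.$$

Writing $\rho_t=d\mu_t/d\gamma$, we also have

$$\frac d{dt}\log\|F_t\|_{q_t}=\frac{2(q_t-1)}{q_t^2}\,\mathbb E_{\mu_t}\log\rho_t+\mathbb E_{\mu_t}\frac{\partial_tF_t}{F_t}.$$

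Gaussian integration by parts yields

$$\mathbb E_{\mu_t}\frac{\mathcal LF_t}{F_t}=-\frac{q_t-1}{q_t^2}\,\mathbb E_{\mu_t}\|\nabla\log\rho_t\|_2^2,\qquad\mathbb E_{\mu_t}\frac{\nabla\Psi_t\cdot\nabla F_t}{F_t}=-\frac1{q_t}\,\mathbb E_{\mu_t}\mathcal L\Psi_t.$$

Combining these identities,

$$\frac d{dt}\log\|F_t\|_{q_t}=-\frac{q_t-1}{q_t^2}\,\mathrm{def}(\mu_t)+\eta\,\mathbb E_{\mu_t}H+\mathbb E_{\mu_t}\Big[\|\nabla\Psi_t\|_2^2-\Big(1-\frac2{q_t}\Big)\mathcal L\Psi_t\Big]. \tag{13}$$

By (11), the last term is $O(\eta^2N)$ and $H$ is $O(\sqrt N)$-Lipschitz. By (10), $H$ has mean at most $-\kappa N$ under every measure $\nu*\gamma$. Thus (F2) gives

$$\mathbb E_{\mu_t}H\le-\kappa N+C_0N^{2/3}\,\mathrm{def}(\mu_t)^{1/3}$$

for a constant $C_0$. By Young's inequality,

$$\eta\,C_0N^{2/3}\,\mathrm{def}(\mu_t)^{1/3}\le\frac{q_t-1}{q_t^2}\,\mathrm{def}(\mu_t)+O(\eta^{3/2}N).$$

So (13) is at most $-\kappa\eta N/2$ when $\eta$ is small. Integrate over $[T-\eta,T]$. At the left endpoint the weight is absent and (F1) applies. At the right endpoint $\Psi_T=\beta H$. ■

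**Choosing the Scale** Fix $\theta\in(0,\frac14)$ and define

$$\Pi(x)=\min_{\theta\le\sigma\le1/2-\theta}\Big\{\sigma x+\frac\ell2\log(1/\sigma-1)\Big\}. \tag{14}$$

By (F1) with $q=1/\sigma$, a unit vector of $\mathcal H_\ell$ exceeds $e^{\Pi(x)}$ in magnitude with probability at most $e^{-x}$.

Let $x_{\rm lo}<x_{\rm hi}$ be the values of $\ell/(2\sigma(1-\sigma))$ at $\sigma=\frac12-\theta$ and $\sigma=\theta$. The function $\Pi$ is concave, with slope $\frac12-\theta$ below $x_{\rm lo}$ and slope $\theta$ above $x_{\rm hi}$. Between these points the minimizing $\sigma$ satisfies $x=\ell/(2\sigma(1-\sigma))$, and (F3) shows that $h_\ell$ essentially attains the tail bound.

We will sample about $e^z$ values of a polynomial. The next lemma chooses $z$ so that $V^*$ is governed by this middle range.

**Lemma 4** *Suppose $J(V)\ge d^{4\theta}$, $x_{\rm hi}\le\theta\log d$, and $d$ is large. There are a real $z$ and an integer $i^\star$ such that $d^\theta\le e^z\le m$, the number $x^\star=z-\log i^\star$ lies in $[x_{\rm lo},x_{\rm hi}]$, and*

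$$s_V(i)\,e^{\Pi(z-\log i)}\le\Theta:=s_V(i^\star)\,e^{\Pi(x^\star)}\qquad\text{for all }i\le\lceil e^z\rceil. \tag{15}$$

*Proof:* Write $s=s_V$. Choose $k\le l$ with $s(k)\ge d^{4\theta}$ and $s(k)/\sqrt k\ge d^{4\theta}s(l)/\sqrt l$.

Let $i_1$ maximize $s(i)i^{-\theta}$ over $i\le kd^{-\theta}$. Since $s(i)/i$ is nonincreasing, $s(\lfloor kd^{-\theta}\rfloor)\ge d^{3\theta}/2$. Hence $i_1\ge s(i_1)i_1^{-\theta}\ge d^\theta$.

Let $i_2$ be the largest maximizer of $s(i)i^{\theta-1/2}$ over $k\le i\le l$. Its value is at least $d^{3\theta}s(l)l^{\theta-1/2}$. As $s(i_2)\le s(l)$, this forces $i_2\le ld^{-3\theta}$.

Set $z_1=\log i_1+x_{\rm hi}$ and $z_2=\log i_2+x_{\rm lo}$. Then $\theta\log d\le z_1\le\log k\le z_2\le\log l$. Call $i$ *optimal at $z$* if it maximizes $s(i)e^{\Pi(z-\log i)}$ over $1\le i\le l$. We have three facts.

- Some optimal index at $z_1$ is at least $i_1$, because $\Pi$ has slope $\theta$ above $x_{\rm hi}$.
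- Every optimal index at $z_2$ is at most $i_2$, because $\Pi$ has slope $\frac12-\theta$ below $x_{\rm lo}$.
- If $i$ is optimal at $z$, then at every larger $z$ some optimal index is at least $i$. Indeed, concavity makes $\Pi(z-\log i)-\Pi(z-\log i')$ nondecreasing in $z$ for $i'<i$.

Consider the set of $z\in[z_1,z_2]$ having an optimal index $i$ with $z-\log i\le x_{\rm hi}$. It is closed, and it contains $z_1$ by the first fact. Take its largest element $z$ and a corresponding index $i^\star$. If $z=z_2$, the second fact gives $x^\star\ge x_{\rm lo}$. If $z<z_2$, the third fact and maximality force $x^\star=x_{\rm hi}$. ■

**Rewarding Sharing and Sparsity** We can now prove the main lower bound. Circuits below take matrices with $d$-bit entries.

**Proposition 4** *Assume Gap-ETH. For all $\epsilon,a>0$ there is $\delta>0$ such that the following holds for all large $d$. If a model has $\Delta\ge d^\epsilon$, no circuit of size $d^a$ approximates $\Omega^*$ within a factor $d^\delta$.*

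*Proof:* Transposing if necessary, assume $J(V)\ge d^\epsilon$ and $S(U)\ge d^\epsilon$, with $\epsilon<1$.

*Parameters.* Put $\theta=\epsilon/4$ and $\xi=\theta^2/100$. Let $N=\lceil A_0\log d\rceil$, where $A_0$ is a large constant depending only on $a$ and the Gap-ETH constants. Let $\ell=\lceil\zeta\log d\rceil$, and write

$$r=\dim\mathcal H_\ell\le\big(e(N+\ell)/\ell\big)^\ell.$$

For a sufficiently small constant $\zeta>0$,

$$\max\{r,\ e^{x_{\rm hi}},\ (2/\theta)^\ell\}\le d^\xi. \tag{16}$$

Take $z,i^\star,x^\star,\Theta$ from Lemma 4, and put $K=\lceil e^z\rceil$ and $\tau=\sqrt{2x^\star/N}$. Then $\tau$ lies in a compact subset of $(0,\infty)$ independent of $d$.

Choose a constant $\beta>0$ for which Lemma 3 holds whenever $1/q\in[\theta,\frac12-\theta]$. Take it small enough that

$$e^{\beta\sup|H|}\le d^\xi,\qquad\Gamma:=e^{\kappa\beta N/2}\le d^\xi. \tag{17}$$

*Reduction.* Given a formula, let $f_1,\dots,f_r$ be the orthonormal Hermite basis of $\mathcal H_\ell$, and define

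$$\mathbf r(\mathbf x)=e^{\beta H(\mathbf x)}\big(f_1(\mathbf x),\dots,f_r(\mathbf x)\big).$$

Draw $K$ independent points from $\gamma$, and let the values of $\mathbf r$ at these points be the rows of $A$. With probability at least $0.9$, two properties hold.

First, simultaneously for all $\mathbf w$ and $t$, the event $|\mathbf w'\mathbf r|\ge t$ has empirical frequency within

$$O(\sqrt{r/K})\le d^{-\theta/3} \tag{18}$$

of its probability. This is the uniform law of large numbers for a class of VC dimension $O(r)$ (Vershynin 2018).

Second, for every $i$, the $i$th largest Euclidean row norm of $A$ is at most

$$(100K/i)^{\theta/2}d^{2\xi}. \tag{19}$$

To see this, use (F1), (16) and (17) to bound the $L_{2/\theta}$ norm of $\|\mathbf r\|_2$ by $d^{2\xi}$. Then apply Markov's inequality to the sum of the $(2/\theta)$th powers of the row norms.

*NO formulas.* Let $\mathbf y=A\mathbf w$ with $\|\mathbf w\|_2=1$. If $i>2d^{-\theta/3}K$, then (18) gives $\Pr(|\mathbf w'\mathbf r|\ge y_{(i)})\ge i/(2K)$. Apply Markov's inequality and Lemma 3 for every $1/q\in[\theta,\frac12-\theta]$. Since $K\le2e^z$, we obtain

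$$y_{(i)}\le O(1)\,e^{\Pi(z-\log i)}/\Gamma. \tag{20}$$

If $i\le2d^{-\theta/3}K$, then $e^{\Pi(z-\log i)}\ge(K/2i)^\theta$. The ratio of (19) to this quantity is $O(d^{2\xi-\theta^2/6})=O(1/\Gamma)$, so (20) holds again. Lemma 1 applied to $V^*$, together with (15), now gives

$$\|A\|_{2\to V^*}\le O(\lambda\Theta/\Gamma). \tag{21}$$

*YES formulas.* Let $\mathbf a$ be satisfying, and put $\hat{\mathbf a}=\mathbf a/\sqrt N$. The function $f(\mathbf x)=h_\ell(\hat{\mathbf a}'\mathbf x)$ is a unit vector of $\mathcal H_\ell$. Let $\mathbf w$ be its coefficient vector.

Set $t=\sqrt{2x^\star}=\tau\sqrt N$. The event $\hat{\mathbf a}'\mathbf x\in[t,t+1]$ has probability at least $e^{-x^\star}d^{-o(1)}$. On this event, (F3) gives $f(\mathbf x)\ge e^{\Pi(x^\star)}d^{-o(1)}$.

Condition on the event, and replace the component of $\mathbf x$ along $\hat{\mathbf a}$ by $t+g$, where $g$ is an independent standard Gaussian. This moves $\mathbf x$ by at most $1+|g|$. The resulting vector is Gaussian with mean $\tau\mathbf a$ and identity covariance. For this vector, $H$ has mean zero by (10), and variance $O(N)$ by (11) and the Gaussian Poincaré inequality. Since $H$ is $O(\sqrt N)$-Lipschitz, $H(\mathbf x)\ge-O(\sqrt N)$ with conditional probability at least $\frac12$.

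It follows that $\mathbf w'\mathbf r\ge e^{\Pi(x^\star)}d^{-o(1)}$ with probability at least $e^{-x^\star}d^{-o(1)}$. By (16), this probability is much larger than (18). So at least $i^\star d^{-o(1)}$ entries of $A\mathbf w$ are this large. As $s_V(i)/i$ is nonincreasing,

$$\|A\|_{2\to V^*}\ge\Theta\,d^{-o(1)}. \tag{22}$$

*Conclusion.* We have $\Gamma\ge d^{\kappa\beta A_0/2}$, and Lemma 2 applies because $r\le d^\xi$. Hence, with $\delta=\kappa\beta A_0/8$, a $d^\delta$-approximation of $\Omega^*(GA')$ distinguishes (21) from (22).

The matrix $G$ and the parameters depend only on the model, so they can be supplied as advice. Since $\Theta\ge1$, rounding the entries to accuracy $d^{-4}$ has negligible effect. Repeating the test $\mathrm{poly}(N)$ times and fixing the random bits gives a circuit that is correct on all YES and NO formulas. Its size is $d^{a+O(1)}$ with an absolute implied constant. This is below $2^{cN}$ when $A_0$ is large, contradicting Gap-ETH. ■

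**Rewarding Density** The remaining models have surrogates, but cannot be solved to arbitrary accuracy. The Appendix proves the following by a reduction from Max-Cut.

**Proposition 5** *Assume Gap-ETH. For each $\epsilon>0$ there is $\delta>0$ such that the following holds for every $a$ and all large $d$. If $D(V)\ge d^\epsilon$ and $S(U)\ge d^\epsilon$, no circuit of size $d^a$ approximates $\Omega^*$ within $1+\delta$. The same holds with $U$ and $V$ exchanged.*

## Semi-supervised Representation Learning

In the semi-supervised model of Zhang et al. (2011), each feature has a dictionary column and a column of prediction weights. Constrain these by $U(\mathbf b)\le1$ and $W(\mathbf w)\le\omega$, where $W$ is a symmetric norm in at most $d$ dimensions and $\omega>0$ is fixed. Let $\Omega_{\rm joint}$ be the induced norm of the stacked reconstruction $Z=[Z^X;Z^Y]$. The product constraint need not be symmetric, but the classification still applies.

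**Corollary 2** *Assume Gap-ETH. Then $\Omega_{\rm joint}$ has a surrogate if and only if both $(U,V)$ and $(W,V)$ have $\Delta=d^{o(1)}$.*

*Proof:* Put $p=\Omega_{U,V}(Z^X)$ and $p'=\Omega_{W,V}(Z^Y)/\omega$. A joint factorization restricts to each block. Separate factorizations can be padded with zeros and concatenated. Hence

$$\max(p,p')\le\Omega_{\rm joint}(Z)\le p+p'.$$

Surrogates for the two blocks can therefore be added to give a joint surrogate, and a joint surrogate restricts to each block. Apply Theorem 1(A). ■

## Conclusion

Under Gap-ETH, two explicit indices determine which symmetric factorization models have convex surrogates and which are close to exactly solvable models. The collapse to vector quantization observed by Zhang et al. cannot be repaired by a symmetric penalty that strongly rewards both sharing and sparsity, since every such penalty is intractable.

The classification has three limits. It does not distinguish norms within a factor $d^{o(1)}$. It concerns worst case data, and so does not exclude recovery under a generative model. It also leaves out penalties that treat observations unequally, such as group or hierarchical penalties.

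## Appendix

### Proof of Proposition 5

We use the following fact. There are constants $b_0,\kappa_0>0$ such that it is NP-hard to estimate the maximum cut of a graph of degree at most $b_0$ within $\kappa_0$ times its number of vertices (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

*Finding a dense scale.* Choose $k\le l$ with $e_V(k)\ge d^\epsilon e_V(l)$. Put $R=\lfloor d^{\epsilon/2}\rfloor$, and let $j$ be the largest integer with $kR^j\le l$. Since $v$ is nondecreasing,

$$\frac{e_V(k)}{e_V(kR^j)}\ge\frac{d^\epsilon}{\sqrt R}\ge d^{\epsilon/2}\ge R^{j\epsilon/2}.$$

So $j\ge1$, and some integer $t$ with $tR\le m$ satisfies $e_V(t)\ge R^{\epsilon/2}e_V(tR)$.

Define a symmetric norm on $\mathbb R^R$ by $Y(\mathbf y)=V^*(\mathbf y\otimes\mathbf 1_t)/s_V(t)$, where each coordinate is repeated $t$ times. Then $Y(\mathbf 1_1)=1$ and $Y(\mathbf 1_R)\ge R^{(1+\epsilon)/2}$.

Let $\rho_i$ be the maximum of $Y(\mathbf y)^2$ over Euclidean unit vectors supported on $i$ coordinates. We have $\rho_i\le i$ and $\rho_R\ge R^\epsilon$. Choose $r\le R$ to maximize $\rho_rr^{-\epsilon/2}$. Then

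$$r\ge R^{\epsilon/2},\qquad\rho_{\lfloor r/2\rfloor}\le(1-2\nu)\rho_r,\qquad\text{where }\nu=\tfrac12(1-2^{-\epsilon/2}).$$

Let $\mathcal K\subset\mathbb R^r$ be the conjugate unit ball of $Y|_{\mathbb R^r}$, rescaled so that $\max_{\mathcal K}\|\mathbf x\|_2^2=r$. Any $\lfloor r/2\rfloor$ coordinates of a point in $\mathcal K$ have squares summing to at most $(1-2\nu)r$.

For $Q\succeq0$, let $A$ consist of the rows of $Q^{1/2}$, each repeated $t$ times. Then $\max_{\mathcal K}\mathbf x'Q\mathbf x$ is a fixed multiple of $\|A\|_{2\to V^*}^2$. By Lemma 2, a $(1+\delta)$-approximation of $\Omega^*$ therefore estimates this maximum with relative error $O(\delta)$.

*Exposing a cube.* Let $\psi(p)=p+\nu e^{-p}$. Choose $\mathbf x^\star\in\mathcal K$ to maximize $\sum_i\psi(x_i^2)$, and put $p_i=(x_i^\star)^2$.

The maximum is at least $r$, so $\sum_ip_i\ge(1-\nu)r$. The $\lceil r/2\rceil$ smallest values of $p_i$ therefore sum to at least $\nu r$, and at least $r/2$ of the $p_i$ are at least $\nu$. At most $r/4$ of them exceed $4$. Thus $I=\{i:\nu\le p_i\le4\}$ has at least $r/4$ elements.

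Put $w_i=\psi'(p_i)\in(0,1]$ and $h=\sum_iw_ip_i\le r$. For $\mathbf x\in\mathcal K$ and $u_i=x_i^2-p_i$, optimality of $\mathbf x^\star$ gives

$$\sum_iw_ix_i^2\le h-\nu\sum_ie^{-p_i}\big(e^{-u_i}-1+u_i\big).$$

Let $z_i=x_i/\sqrt{p_i}$ for $i\in I$. We have the elementary bounds

$$e^{-u}-1+u\ge\tfrac13\min(|u|,u^2),\qquad\min\big(|z^2-1|,(z^2-1)^2\big)\ge(|z|-1)^2.$$

Hence there is $c_0>0$, depending only on $\epsilon$, such that

$$\sum_iw_ix_i^2\le h-c_0\|\mathbf z-\mathbf a\|_2^2,\qquad\mathbf a=\mathrm{sign}(\mathbf z)\in\{\pm1\}^I. \tag{23}$$

Every sign change of $\mathbf x^\star$ attains the value $h$.

*Encoding the graph.* Given a graph of degree at most $b_0$ on at most $|I|$ vertices, place disjoint copies of it on at least half of $I$. Let $M$ be the resulting Laplacian and $\mathrm{cut}$ its maximum cut. Then $\|M\|_{sp}\le2b_0$ and $\max_{\mathbf a}\mathbf a'M\mathbf a=4\,\mathrm{cut}$. For $\xi>0$,

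$$\mathbf z'M\mathbf z\le(1+\xi)\,\mathbf a'M\mathbf a+2b_0(1+1/\xi)\|\mathbf z-\mathbf a\|_2^2.$$

Set $\eta=c_0/(2b_0(1+1/\xi))$, and define $Q\succeq0$ by $\mathbf x'Q\mathbf x=\sum_iw_ix_i^2+\eta\,\mathbf z'M\mathbf z$. By (23),

$$h+4\eta\,\mathrm{cut}\ \le\ \max_{\mathcal K}\mathbf x'Q\mathbf x\ \le\ h+4\eta(1+\xi)\,\mathrm{cut}.$$

An estimate with relative error $O(\delta)$ thus determines $\mathrm{cut}$ within $O(\xi+\delta/\eta)\,r$. Choose $\xi$ and then $\delta$ small enough. This estimates the maximum cut of the original graph within $\kappa_0$ times its number of vertices.

All data other than $M$ depend only on the model and can be supplied, rounded, as advice. The construction handles graphs on $d^{\Omega(1)}$ vertices. It would therefore decide satisfiability for $N=\lceil\log^2d\rceil$ variables with circuits of size $d^{O(1)}=2^{o(N)}$, contradicting Gap-ETH. ■
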